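\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Pe}{P_{\mathcal{E}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ca}{\operatorname{Cap}}
\newcommand{\df}{\operatorname{def}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\begin{document}

\begin{center}
\textbf{\Large Active Content Fingerprinting of Arbitrary Databases:\\[2mm]
A Marriage Theorem for Memoryless Channels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Active content fingerprinting modifies contents slightly so that their noisy
copies can be identified. Its capacity is known for contents drawn
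independently from a known source. Real databases have no known law, contain
near-duplicates, and grow over time.

This paper determines the distortion needed by every individual database of
$M\le 2^{NR}$ sequences of length $N$. The observation channel is either
discrete memoryless with capacity above $R$, or additive white Gaussian with
squared-error distortion. For a fixed error probability, and up to
$O(\log N/\sqrt N)$ in the distortion per symbol, identification is possible
exactly when Hall's marriage condition holds with Shannon capacity in the place
of log-cardinality. One online encoder, which never changes a released content,
attains this limit for the maximum, the mean and every quantile of the
distortion at once. For the Gaussian channel and $N\ge 200\ln M$ we also give a
randomized online encoder that uses $O(MN\ln^2M)$ operations per item. Its
squared errors are optimal up to a factor $1+200\ln M/N$ and an additive term
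of $o(\ln M)$ noise variances.
\end{abstract}

\section{Introduction}

An identification system stores $M$ items and has to tell from a noisy
observation which of them is being presented \cite{WKGL}. In \emph{active
content fingerprinting} (ACFP) \cite{VFKH}, the system may modify each content
slightly before releasing it. The idea has since been carried over to learned
image descriptors \cite{FDJF}. Farhadzadeh, Willems and Voloshynovskiy
\cite{FWV} found the identification capacity of ACFP for contents drawn
independently from a known memoryless source. For a Gaussian source of variance
$V_X$, Gaussian noise of variance $V_N$ and distortion $\Delta$, it equals
\begin{equation}
  \frac12\log\Big(1+\frac{(\sqrt{V_X}+\sqrt\Delta)^2}{V_N}\Big),
  \label{eq:fwv}
\end{equation}
and it is attained by scaling each content.

Both the limit and the encoder rest on the source model. In practice no such
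model is available, and the items that are hardest to tell apart are
near-duplicates, which are far from independent. Moreover, a content has to be
released before the later ones are known. We therefore ask how much a
\emph{given} database must be modified, and whether this can be achieved while
its items are still arriving.

We answer both questions for discrete memoryless channels at rates below
capacity, and for the Gaussian channel at all rates. There is an evident
obstruction. The modified versions of a set $S$ of items form a channel code
inside the $\Delta$-neighbourhood of $S$, so $\log|S|$ cannot much exceed the
capacity of that neighbourhood. Theorem~\ref{thm:main} shows that, up to a
vanishing change in $\Delta$, this is the only obstruction. It also gives the
number of items that must be modified by more than $\Delta$, and an online
encoder that meets this number for all $\Delta$ simultaneously. Thus knowledge
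of the source, or even of all future contents, is asymptotically worthless.
Looking at the past contents, on the other hand, can be necessary.

That encoder searches exhaustively. For the Gaussian channel at low rates,
Theorem~\ref{thm:fast} gives an encoder that needs only $O(\ln^2M)$ passes over
the database per item. It pushes the content away from the items with which it
could be confused, by convex minimization, and spends the remaining distortion
on a random signal. When $\ln M/N\to0$, this combination is asymptotically
optimal on every database.

For a noiseless channel, our formula is the deficiency version of Hall's
theorem \cite{Hall,Ore}. At the other extreme, if all contents are equal, the
problem is ordinary coding within one set of allowed inputs. That case goes
back to Feinstein's maximal codes \cite{Fein}, \cite[Ch.~6]{CK}, and was
treated algorithmically by Barman and Fawzi \cite{BF}. Choosing one point from
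each of many sets has been studied under minimum-distance constraints
\cite{FKP}. We know of no earlier coding theorem in which every message has its
own arbitrary set of allowed codewords.

Several of our tools are borrowed. Passing rejected requests through
logarithmically many layers is the online matching argument of Musatov,
Romashchenko and Shen \cite[Sec.~2.3]{MRS}. Exponentially growing prices come
from online routing \cite{AAP}. The converse uses concentration of the
information density, as in \cite{PV}, and short labels are embedded by
quantization index modulation \cite{CW}.

Section~\ref{sec:model} describes the system and states the main result.
Section~\ref{sec:proof} proves it, and then treats efficient enrollment and
channels with memory. Section~\ref{sec:concl} concludes.

\textbf{Notations:} Random variables are written in capitals and their values
in lower case. A superscript $N$ marks a sequence of length $N$, and $z_T$ is
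the restriction of a sequence to the coordinates in $T$. We write $\log$ for
$\log_2$, $\E$ for expectation and $\|\cdot\|$ for the Euclidean norm. The
total mass of a measure $\nu$ is $|\nu|$, and measures are identified with
their mass functions or densities.

\section{Model Description}
\label{sec:model}

There are $M\le2^{NR}$ items, where $R>0$ is fixed. Item $w$ has a content
$x^N(w)\in\calX^N$. The contents are arbitrary and may be repeated; we call
their list the \emph{database}. The item is released as $y^N(w)\in\calY^N$, at
distortion
\[
  d\big(x^N(w),y^N(w)\big)=\frac1N\sum_{n=1}^N D_{xy}\big(x_n(w),y_n(w)\big),
\]
and is observed through a memoryless channel $Q_c(z\mid y)$. We consider two
cases.
\begin{itemize}
\item[(D)] The alphabets $\calX,\calY,\calZ$ are finite, $D_{xy}$ is finite and
non-negative, and $R$ is below the capacity of $Q_c$.
\item[(G)] The alphabets are the real line, $D_{xy}(x,y)=(x-y)^2$, the channel
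adds Gaussian noise of variance $V_N>0$, and $R$ is arbitrary.
\end{itemize}

A \emph{scheme} consists of the modified contents and of disjoint decoding sets
$\calD_w\subseteq\calZ^N$. It may be tailored to the whole database. The error
probability of item $w$ is
\[
  \Pe(w)=\Pr\{Z^N\notin\calD_w\mid Y^N=y^N(w)\}.
\]
An \emph{online encoder} chooses $y^N(m)$ from $x^N(1),\dots,x^N(m)$ and never
changes it. Only the decoder is updated when further items are enrolled.

\subsection{Statement of Result}

For $A\subseteq\calY^N$, let $\Ca(A)$ be the supremum of $I(Y^N;Z^N)$ over
input distributions with finite support in $A$, and put
$\Ca(\emptyset)=-\infty$. The $\Delta$-neighbourhood of a set $S$ of items is
\[
  B_\Delta(S)=\{y^N: d(x^N(w),y^N)\le\Delta\text{ for some }w\in S\}.
\]
The \emph{deficiency} of the database is the non-negative integer
\begin{equation}
  \df(\Delta)=\max_{S\subseteq\{1,\dots,M\}}
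  \Big(|S|-\big\lfloor 2^{\Ca(B_\Delta(S))}\big\rfloor\Big).
  \label{eq:def}
\end{equation}
It is non-increasing in $\Delta$. We write $\df_m$ for the deficiency of the
first $m$ items.

\begin{theorem}
\label{thm:main}
In case (D) or (G), fix $\epsilon\in(0,1/2)$. There are constants $c$ and
$D_0$, depending only on $Q_c$, $D_{xy}$, $R$ and $\epsilon$, such that the
following holds for all large $N$, with $\delta_N=c\log N/\sqrt N$.
\begin{itemize}
\item[(a)] For every database, every scheme and every $\Delta\ge0$, at least
$\df(\Delta+\delta_N)$ items have distortion above $\Delta$ or error
probability above $1-\epsilon$.
\item[(b)] There is a deterministic online encoder with the following property.
For every database and every $m$, after $m$ enrollments each enrolled item has
error probability at most $\epsilon$ and distortion at most $D_0+\delta_N$.
Moreover, for every $\Delta\ge0$, at most $\df_m(\Delta)$ of these items have
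distortion above $\Delta+\delta_N$.
\end{itemize}
\end{theorem}

In particular, up to $\delta_N$, all items can be made identifiable at
distortion $\Delta$ if and only if
\[
  \log|S|\le\Ca(B_\Delta(S))\qquad\text{for every non-empty set $S$ of items.}
\]

\begin{corollary}
\label{cor:opt}
The encoder of Theorem~\ref{thm:main} has the following properties.
\begin{itemize}
\item[(a)] Take any database and any scheme whose error probabilities are all
at most $1-\epsilon$. For every $k$, the $k$-th largest distortion of the
encoder exceeds that of the scheme by at most $2\delta_N$.
\item[(b)] Let the database be random, with any joint law. If some choice of
schemes has expected average distortion $\Delta$ and expected average error
probability $P$, then the encoder has expected average distortion at most
$\Delta+2\delta_N+2D_0P$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the number of items that the encoder distorts by
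more than $t+2\delta_N$ is at most the number that have distortion above $t$ or
error probability above $1-\epsilon$ in the scheme. This gives (a). For (b),
integrate over $t\in[0,D_0]$. By Markov's inequality, the expected fraction of
items with error probability above $1-\epsilon$ is at most $2P$.
\end{proof}

So one encoder attains the capacity of \cite{FWV} without knowing the source,
and it does the same for sources with memory and for dependent items.

The order of $\delta_N$ is optimal up to the logarithm. In case (G) with
$\lfloor2^{NR}\rfloor$ equal contents, a scheme is a power-constrained code.
The powers needed for error probabilities $\epsilon$ and $1-\epsilon$ then
differ by order $N^{-1/2}$ \cite{PPV}.

The dependence on earlier items cannot be dropped either. In case (G), let
$x^N(w)=C^N+X^N(w)$. Here all symbols of $C^N$ and of the $X^N(w)$ are
independent centered Gaussians, of variances $V_C$ and $V_X$ respectively.
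Scaling about $C^N$ achieves \eqref{eq:fwv}, and therefore so does our encoder.
Now suppose that $y^N(w)$ is generated from $x^N(w)$ alone, as in \cite{FWV}.
Conditioning on $x^N(w)$ and using the Cauchy--Schwarz inequality gives
\[
  \tfrac1N\,\E\big\langle X^N(W),\,y^N(W)-x^N(W)\big\rangle
  \le V_X\sqrt{\Delta/(V_X+V_C)}
\]
for a uniform index $W$. As $V_C\to\infty$, the power of $y^N(W)-C^N$ is thus
at most $V_X+\Delta+o(1)$. By Fano's inequality, the rate is then at most
$\frac12\log(1+(V_X+\Delta)/V_N)+o(1)$, which lacks the cross term of
\eqref{eq:fwv}.

\section{Proof}
\label{sec:proof}

We first prove two lemmas, then the converse, and then achievability. We drop
the superscript $N$ and rescale so that $V_N=1$. The letter $Q$ denotes the
product channel on the coordinates in use, and $N$ is large.

\subsection{Preliminaries}

We need to \emph{write} a symbol $b$ from a finite alphabet into any host
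symbol, at distortion at most a constant $D_0$. The observer must see $b$
through a discrete memoryless channel that does not depend on the host and has
capacity $C_e>R$. In case (D) we replace the host by $b\in\calY$, and $D_0$ is
the largest entry of $D_{xy}$. In case (G) we fix an integer $q>2^R$ and move
the host to the nearest point of $h(b+q\mathbb Z)$. The observer rounds $z/h$
to an integer modulo $q$. Then $D_0=(qh/2)^2$, and $C_e>R$ for large $h$.

Fix $R'\in(R,C_e)$ and put
\[
  \Gamma=c_1\sqrt N\log N,\qquad
  \ell=\Big\lceil\frac{4\Gamma}{R'-R}\Big\rceil,\qquad
  n_0=\Big\lceil\frac{3\log N}{R'}\Big\rceil,
\]
where $c_1$ is chosen in Lemma~\ref{lem:smooth}. Let $T_0,T_1,\dots,T_J$ be
disjoint blocks of coordinates with $|T_0|=n_0$, $|T_j|=\ell$ for $j\ge1$, and
$J=\lfloor(N-n_0)/\ell\rfloor$. By the channel coding theorem, the embedding
channel has two codes with maximal error probability at most $\epsilon/4$. The
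first has at least $N^3$ words of length $n_0$, called \emph{headers}, which
will be written into $T_0$. The second has at least $2^{\ell R'}$ words of
length $\ell$, called \emph{tags}.

\begin{lemma}
\label{lem:smooth}
Let the coordinates in use be either all of them or those outside one $T_j$,
$j\ge1$. For a suitable constant $c_1$, every finite non-zero mixture
$\nu=\sum_p\omega_pQ(\cdot\mid y_p)$ has a positive majorant $\tilde\nu\ge\nu$
with $|\tilde\nu|\le4|\nu|$ and the following properties. For any input $y$,
let $Z\sim Q(\cdot\mid y)$ and
$\iota(y)=\E\log\big(Q(Z\mid y)/\tilde\nu(Z)\big)$. Then
\begin{itemize}
\item[(i)] $\log\big(Q(Z\mid y)/\tilde\nu(Z)\big)$ is within $\Gamma$ of
$\iota(y)$ with probability at least $1-\epsilon/8$;
\item[(ii)] writing a header into $y$ changes $\iota(y)$ by at most $\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (D), replace each symbol of a sample from $\nu$ by a uniform symbol,
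independently with probability $1/N$. Let $\tilde\nu$ be four times the
resulting measure. Since $(1-1/N)^N\ge1/4$, we have $\tilde\nu\ge\nu$. Changing
one symbol of $z$ changes $\log\tilde\nu(z)$ by at most $\log(N|\calZ|)$. By
the Efron--Stein inequality \cite{BLM}, $\log\tilde\nu(Z)$ has variance
$O(N\log^2N)$. Also $\log Q(Z\mid y)$ has variance $O(N)$, so Chebyshev's
inequality gives (i). Changing $n_0$ input symbols changes $\iota$ by
$O(n_0\log N)$, which gives (ii).

In case (G), let $N'\le N$ be the dimension and $\tau=4\sqrt N$. Put
$H(t)=t^2/2$ for $t\le\tau$ and $H(t)=\tau t-\tau^2/2$ for $t>\tau$. We obtain
$\tilde\nu$ by replacing the Gaussian density in each term of $\nu$ by the
larger kernel $(2\pi)^{-N'/2}e^{-H(\|z\|)}$. Since $H(t)\ge\tau t/2$ for
$t>\tau$, this kernel has mass at most
\[
  1+(2\pi)^{-N'/2}\int e^{-\tau\|z\|/2}\,dz
  \le1+\big(2\sqrt{eN'}/\tau\big)^{N'}\le2 .
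\]
The function $\ln\tilde\nu$ is $\tau$-Lipschitz. By the Gaussian Poincar\'e
inequality \cite{BLM}, $\ln\tilde\nu(Z)$ has variance at most $16N$, and (i)
follows as before. Finally, $\iota$ is $O(\sqrt N)$-Lipschitz and a header
moves $y$ by at most $\sqrt{n_0D_0}$, which gives (ii).
\end{proof}

A tag takes up coordinates that may already carry information. The next lemma
finds a block where it gains more than it destroys. Let $\Ca_j(A)$ be defined
like $\Ca(A)$, with the outputs in $T_j$ erased.

\begin{lemma}
\label{lem:room}
For every non-empty bounded set $A$ of inputs there is a $j\ge1$ with
\[
  \Ca_j(A)+\ell R'\ge\min\{\Ca(A),NR\}+3\Gamma .
\]
\end{lemma}

\begin{proof}
Take $Y$ on $A$ with $I(Y;Z)\ge\Ca(A)-1$. As the channel is memoryless,
\[
  \sum_{j=1}^J I(Y;Z_{T_j}\mid Z_{T_j^c})
  \le\sum_{j=1}^J I(Y;Z_{T_j}\mid Z_{T_1},\dots,Z_{T_{j-1}})\le I(Y;Z).
\]
Hence some $j$ satisfies
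\[
  \Ca_j(A)\ge(1-1/J)\,I(Y;Z)\ge\min\{\Ca(A),NR\}-NR/J-1 .
\]
Since $NR/J=(1+o(1))\ell R$ and $\ell(R'-R)\ge4\Gamma$, the claim follows.
\end{proof}

\subsection{Converse Part}

Fix a scheme and a set $S$ of items. Let $S'$ consist of the items of $S$ with
distortion at most $\Delta$ and error probability at most $1-\epsilon$. By
\eqref{eq:def}, it suffices to show that
\begin{equation}
  |S'|\le2^{\Ca(B_{\Delta+\delta_N}(S))}.
  \label{eq:conv}
\end{equation}
We may assume that $S'$ is non-empty. Put $A=\{y(w):w\in S'\}$.

Let $\nu$ be the capacity-achieving output distribution for $A$. The
Kuhn--Tucker conditions give $D(Q(\cdot\mid y)\,\|\,\nu)\le\Ca(A)$ for all
$y\in A$, and hence $\iota(y)\le\Ca(A)$. Let $w\in S'$. By
Lemma~\ref{lem:smooth}(i), with probability at least $\epsilon/2$ the output
lies in $\calD_w$ and satisfies $Q(Z\mid y(w))\le2^{\Ca(A)+\Gamma}\tilde\nu(Z)$.
Therefore $\tilde\nu(\calD_w)\ge(\epsilon/2)2^{-\Ca(A)-\Gamma}$. The decoding
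sets are disjoint and $|\tilde\nu|\le4$, so $\log|S'|\le\Ca(A)+2\Gamma$. We also
have $\log|S'|\le NR$. By Lemma~\ref{lem:room}, there is a $j$ with
\begin{equation}
  \log|S'|\le\Ca_j(A)+\ell R' .
  \label{eq:conv2}
\end{equation}

Choose a random item $W\in S'$ such that $Y=y(W)$ achieves $\Ca_j(A)$. Let $U$
be an independent string of $\ell$ i.i.d.\ symbols that achieve $C_e$. Let $Y'$
agree with $Y$ outside $T_j$, and on $T_j$ let it be $x(W)$ with $U$ written
into it. Then $Y'\in B_{\Delta+\delta_N}(S)$, provided that
$\delta_N\ge\ell D_0/N$. Let $Z'$ be the corresponding output and $\hat U$ what
the observer reads in $T_j$. The pairs $(Y,Z'_{T_j^c})$ and $(U,\hat U)$ are
independent, so
\[
  I(Y';Z')\ge I(Y,U;Z'_{T_j^c},\hat U)=\Ca_j(A)+\ell C_e .
\]
Together with \eqref{eq:conv2}, this proves \eqref{eq:conv} and
Theorem~\ref{thm:main}(a).

\subsection{Achievability}

The encoder is built from \emph{layers}. A layer is a growing code that
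protects its old words from the new ones. It holds words $y_1,\dots,y_n$ with
weights $\omega_p\ge1$, and the mixture
$\nu=\sum_p\omega_pQ(\cdot\mid y_p)$. Initially $\nu=0$. Given a parameter
$a>0$, a candidate word $y$ is assigned the set
\[
  \calD(y)=\{z:Q(z\mid y)\ge a\,\nu(z)\}.
\]
If $y$ is admitted, the layer stores this set and updates the old weights by
\begin{equation}
  \omega_p\leftarrow\omega_p(1+a\lambda_p),\qquad
  \lambda_p=Q(\calD(y)\mid y_p).
  \label{eq:update}
\end{equation}
The new word gets weight one. The layer decodes $z$ to the most recently
admitted word whose stored set contains $z$.

\begin{lemma}
\label{lem:layer}
The mixture $\nu$ never decreases, and $|\nu|\le2n$ after $n$ admissions. At
that time a word $y$ with stored set $\calD$ has error probability at most
$1-Q(\calD\mid y)+\log(2n)/a$.
\end{lemma}

\begin{proof}
At an admission,
$\sum_p\omega_pa\lambda_p=a\,\nu(\calD(y))\le Q(\calD(y)\mid y)\le1$. Hence the
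total weight grows by at most two, and each $a\lambda_p$ is at most one. Since
$1+t\ge2^t$ on $[0,1]$, we get $2n\ge\omega_p\ge2^{a\sum\lambda_p}$, where the
sum runs over the admissions after that of $y_p$. This sum bounds the
probability that the output of $y_p$ lies in a later set.
\end{proof}

We will use the following observation three times. If sets
$F_0\supseteq\dots\supseteq F_\kappa$ and an integer $K\ge0$ satisfy
$|F_0|<2^\kappa$ and
\begin{equation}
  |F_{k-1}|-|F_k|\ge|F_k|-K\qquad(k=1,\dots,\kappa),
  \label{eq:half}
\end{equation}
then $|F_\kappa|\le K$. Indeed, \eqref{eq:half} says that
$|F_k|-K\le\frac12(|F_{k-1}|-K)$.

\paragraph{The encoder.}
Put $a=4(NR+1)/\epsilon$ and $\kappa=\lfloor NR\rfloor+1$. There is one layer
for each quadruple $(i,k,j,t)$. Here $i\in\{0,\dots,\lceil ND_0\rceil\}$ is the
\emph{level}, $k\in\{1,\dots,\kappa\}$ is the \emph{round},
$j\in\{1,\dots,J\}$ is a block, and $t$ is a tag. Each triple $(i,k,j)$ gets its
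own header. The layer $(i,k,j,t)$ uses the coordinates outside $T_j$.

A new content $x$ visits the layers in lexicographic order until it is
admitted. Its candidates in layer $(i,k,j,t)$ are obtained from the sequences
$y$ with $d(x,y)\le i/N$, by writing the header of $(i,k,j)$ into $y$ and
deleting $T_j$. The item is admitted if some candidate $y'$ satisfies
\begin{equation}
  Q(\calD(y')\mid y')\ge1-\epsilon/4 .
  \label{eq:admit}
\end{equation}
The released sequence is then $y'$, completed on $T_j$ by $x$ with the tag $t$
written into it. The decoder reads the header, then the tag in $T_j$, and then
applies the decoder of that layer.

\paragraph{Error probability and distortion.}
The header and the tag each fail with probability at most $\epsilon/4$. By
Lemma~\ref{lem:layer} and \eqref{eq:admit}, the layer fails with probability at
most $\epsilon/2$, whatever is enrolled later.

An item admitted at level $i$ has total distortion at most $i+(n_0+\ell)D_0$ in
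case (D), and at most $(\sqrt i+\sqrt{n_0D_0})^2+\ell D_0$ in case (G). Both
bounds are $i+O(\sqrt N\log N)$. We choose $c$ so that they are at most
$i-1+N\delta_N$, and so that $\delta_N\ge\ell D_0/N$.

\paragraph{The number of rejected items.}
Fix $m$ and a level $i$, and put $K=\df_m(i/N)$. Among the first $m$ items, let
$F_0$ be those that reach level $i$. Let $F_k$ be those of $F_0$ that are
rejected by all layers of its rounds $1,\dots,k$. We claim that
\eqref{eq:half} holds.

Put $A=B_{i/N}(F_k)$. If $A$ is empty, then $|F_k|\le K$ and there is nothing
to prove. Otherwise choose $j$ by Lemma~\ref{lem:room} and consider a layer
$(i,k,j,t)$. Suppose that it holds $n$ words and the mixture $\nu$ at time $m$.
Then $n\ge1$, because an empty layer admits any candidate.

Let $y\in A$, with $T_j$ deleted, and let $y'$ be the corresponding candidate.
It failed \eqref{eq:admit} when an item of $F_k$ arrived. Since $\nu$ has only
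grown, it still fails at time $m$. So with probability above $\epsilon/4$ its
output satisfies $Q(Z\mid y')<a\,\nu(Z)\le a\,\tilde\nu(Z)$.
Lemma~\ref{lem:smooth} gives $\iota(y')\le\log a+\Gamma$, and then
$\iota(y)\le\log a+2\Gamma$. Mutual information is at most the average
divergence from any fixed output distribution. Taking that distribution to be
$\tilde\nu/|\tilde\nu|$, we obtain
\[
  \Ca_j(A)\le\log a+2\Gamma+\log(8n)\le3\Gamma+\log n .
\]
This holds for each of the at least $2^{\ell R'}$ tags. Consequently,
\[
  |F_{k-1}|-|F_k|\ge2^{\ell R'+\Ca_j(A)-3\Gamma}
  \ge\min\{2^{\Ca(A)},2^{NR}\}\ge|F_k|-K,
\]
by Lemma~\ref{lem:room} and \eqref{eq:def}. This is \eqref{eq:half}, so at most
$\df_m(i/N)$ of the first $m$ items pass beyond level $i$.

If $\Delta\ge D_0$ and $S$ is non-empty, writing into all coordinates shows
that $\Ca(B_\Delta(S))\ge NC_e>NR$. Hence $\df_m(\Delta)=0$, and every item is
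admitted at the last level or earlier. For $\Delta\le D_0$, we apply the bound
with $i=\lceil N\Delta\rceil$. This proves Theorem~\ref{thm:main}(b). \qed

\subsection{Gaussian Channel}
\label{sec:gauss}

When $N$ is much larger than $\ln M$, the natural measure of distortion is the
energy $\|y-x\|^2$. Its scale is $\ln M$: for instance, $M$ equal contents need
energy $(2+o(1))\ln M$. We now attain the optimum on this finer scale, and do so
efficiently. An \emph{operation} is a real arithmetic operation, a comparison,
an evaluation of an elementary function, or the drawing of a Gaussian sample.

\begin{theorem}
\label{thm:fast}
Consider case (G) with $V_N=1$, and fix $\epsilon\in(0,1/2)$. Let $M$ be large
enough in terms of $\epsilon$, let $L=\ln M$, and let $N\ge200L$. There is a
randomized online encoder for up to $M$ items that uses $O(MNL^2)$ operations
per item. For every database, with probability at least $1-1/M$, the following
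holds after each enrollment.
\begin{itemize}
\item[(a)] Every enrolled item has error probability at most $\epsilon$, under
a decoder that uses $O(MN+M^2)$ operations.
\item[(b)] For every scheme $y^*$ for the enrolled items, with error
probabilities $\Pe^*$, and for every $\theta\ge0$,
\begin{multline*}
  \#\Big\{w:\|y(w)-x(w)\|^2>\Big(1+\frac{200L}{N}\Big)\theta+4\sqrt L\ln L\Big\}\\
  \le\#\big\{w:\|y^*(w)-x(w)\|^2>\theta\ \text{ or }\ \Pe^*(w)>1-\epsilon\big\}.
\end{multline*}
\end{itemize}
\end{theorem}

\begin{proof}
Asymptotic notation refers to $M\to\infty$ with $\epsilon$ fixed, uniformly in
$N$ and in the contents. Put
\[
  \gamma=\sqrt L\ln L,\qquad r=10\sqrt L,\qquad
  \rho=r^2/N\le\tfrac12,\qquad a=40L/\epsilon .
\]
There is one layer for each pair $(\theta,k)$, with level
$\theta\in\{0,\dots,\lceil3L\rceil\}$ and round $k\le\lfloor\log M\rfloor+1$.
The layers use all coordinates and are visited in lexicographic order.

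The pair $(\theta,k)$ is written in binary into $n_1=O(\ln L)$ coordinates,
with $q=2$ and $h^2=8\ln(8n_1/\epsilon)$. This header is misread with
probability at most $2n_1e^{-h^2/8}=\epsilon/4$. Writing it moves a point by at
most $h\sqrt{n_1}=o(\ln L)$.

\emph{Step 1: a convex function.}
Fix a content $x$ and a layer, and put $f_p=y_p-x$. Let $G$ be a standard
Gaussian vector, with density $\varphi$. Define
\[
  \psi(z)=\ln\Big(1+\sum_{p:\,\|f_p\|\le r}\omega_p\,
  e^{\langle z,f_p\rangle-\|f_p\|^2/2}\Big),\qquad
  \Psi(u)=\E\,\psi(u+G).
\]
Both functions are convex and $r$-Lipschitz. Let
$\nu_0(z)=\varphi(z-x)e^{\psi(z-x)}$. This is $\varphi(z-x)$ plus the terms of
$\nu$ with $\|f_p\|\le r$. For the input $x+u$ and the output $Z=x+u+G$,
\begin{equation}
  \ln\frac{\varphi(G)}{\nu_0(Z)}=\tfrac12\|u\|^2+\langle u,G\rangle-\psi(u+G).
  \label{eq:llr}
\end{equation}
The mean of \eqref{eq:llr} is $\Lambda(u)=\frac12\|u\|^2-\Psi(u)$. If
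$\|u\|^2\le9L$, its variance is $O(L)=o(\gamma^2)$ by the Poincar\'e inequality.

We claim that
\begin{equation}
  \|u\|^2\le9L,\ \ \Lambda(u)\ge\gamma/4\quad\Longrightarrow\quad
  Q(\calD(x+u)\mid x+u)\ge1-\epsilon/16 .
  \label{eq:good}
\end{equation}
By Chebyshev's inequality, $\nu_0(Z)\le e^{-\gamma/8}\varphi(G)$ with
probability $1-o(1)$. For each remaining term of $\nu$, the vector $f=f_p-u$ has
norm at least $7\sqrt L$. The probability that
$\langle G,f\rangle>\|f\|^2/4$ for one of these terms is at most
$Me^{-49L/32}=o(1)$. Otherwise they contribute at most
$2Me^{-49L/4}\varphi(G)$ in total. Thus $a\,\nu(Z)\le\varphi(G)$ with
probability $1-o(1)$, which proves \eqref{eq:good}.

Maximizing $\Lambda$ over a ball is not a convex problem. We will minimize
$\Psi$ instead, and collect the term $\frac12\|u\|^2$ by spending the unused
energy in a random direction.

\emph{Step 2: the admission procedure.}
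At level $\theta$, put $\theta'=(\theta+\gamma)/(1-\rho)\le7L$. One
\emph{trial} consists of the following steps.
\begin{enumerate}
\item Minimize $\Psi$ over $\|v\|^2\le\theta$ by $O(L)$ steps of projected
stochastic gradient descent with averaging, using the gradients
$\nabla\psi(v+G)$. Call the result $v$.
\item Put $s=\theta'-\|v\|^2$ and $u_0=v+\sqrt{s/N}\,G'$, where $G'$ is a fresh
standard Gaussian vector. Write the header into $x+u_0$ and call the result
$y=x+u$.
\item Admit $y$ if $\|u\|^2\le\theta'+\gamma$ and at least a fraction
$1-\epsilon/8$ of $O(L)$ fresh samples from $Q(\cdot\mid y)$ lie in $\calD(y)$.
\end{enumerate}
The layer rejects $x$ after $\lceil4L\rceil$ unsuccessful trials. By
Hoeffding's inequality, we can choose the number of samples so that, except
with probability $M^{-4}$, the sample test passes if
$Q(\calD(y)\mid y)\ge1-\epsilon/16$ and fails if
$Q(\calD(y)\mid y)<1-\epsilon/4$.

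Call $x$ \emph{easy} for the layer if
\[
  \min_{\|v\|^2\le\theta}\Psi(v)\le\theta/2+\gamma/8 .
\]
We show that a trial admits an easy content with probability $1-o(1)$. For a
convex function on a ball of radius $\sqrt\theta$, with unbiased gradients of
norm at most $r$, the method in the first step has expected excess
$O(r\sqrt{\theta/T})$ after $T$ steps \cite{NJLS}. Here this is $O(\sqrt L)$.
By Markov's inequality, $\Psi(v)\le\theta/2+\gamma/8+o(\gamma)$ with
probability $1-o(1)$.

Given $v$, the variable $\|u_0\|^2$ has mean $\theta'$ and variance $O(L)$.
Jensen's inequality, applied to the logarithm in $\psi$, gives
\[
  \E\,\Psi(u_0)\le\Psi(v)+\frac{sr^2}{2N}\le\Psi(v)+\frac{\rho\theta'}{2},
\]
and $\Psi(u_0)$ has variance at most $r^2s/N=O(L)$. When $\|u_0\|=O(\sqrt L)$,
the header changes both quantities by $o(\gamma)$. So with probability $1-o(1)$
we have $\|u\|^2=\theta'+o(\gamma)$ and
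\[
  \Lambda(u)\ge\frac{(1-\rho)\theta'-\theta}{2}-\frac\gamma8-o(\gamma)
  \ge\frac\gamma4 .
\]
By \eqref{eq:good}, the trial then succeeds unless its sample test errs. Hence
an easy content is rejected by the layer with probability at most $M^{-4}$.

There are $O(ML^3)$ trials in total. So, except with probability $O(L^3/M^3)$,
every easy content is admitted and every admitted word satisfies
\eqref{eq:admit}. We assume this from now on.

\emph{Step 3: updating the weights.}
When $y$ is admitted, we draw one fresh $Z\sim Q(\cdot\mid y)$. In
\eqref{eq:update} we replace $\lambda_p$ by its unbiased estimate
\[
  \hat\lambda_p=\mathbf 1\{Z\in\calD(y)\}\,\frac{Q(Z\mid y_p)}{Q(Z\mid y)} .
\]
We still have $\sum_p\omega_pa\hat\lambda_p\le1$. As in
Lemma~\ref{lem:layer}, it follows that $|\nu|\le2n$, that
$a\hat\lambda_p\le1$, and that $a\sum\hat\lambda_p\le\log(2M)$.

Conditionally on the past, $\E\,e^{-a\hat\lambda_p}\le e^{-a\lambda_p/2}$. Thus
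$\exp\big(a\sum(\lambda_p/2-\hat\lambda_p)\big)$ is a non-negative
supermartingale, and it ever exceeds $M^3$ with probability at most $M^{-3}$.
Except with probability $M^{-2}$, all words therefore satisfy
\[
  \sum\lambda_p\le\frac{2(\log(2M)+3L)}{a}\le\frac\epsilon4
\]
at all times. Together with \eqref{eq:admit} and the header, this gives the
error probability in (a).

A gradient step or a sample in a layer with $n$ words costs $O((n+1)N)$
operations, and a visit to a layer involves $O(L^2)$ of them. Summing over the
$O(L^2)$ layers gives $O(MNL^2)$. The decoder computes all likelihoods in one
layer and tests each stored set, using the weights saved at its admission. This
takes $O(MN+M^2)$ operations.

\emph{Step 4: comparison with an arbitrary scheme.}
Fix a time $m$, a level $\theta$ and a scheme $y^*$ with decoding sets
$\calD_w^*$. Let $K$ be the right-hand side in (b), and call the items that it
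does not count \emph{good}.

Suppose that a good item $w$ arrives at a layer of level $\theta$ with
$\nu(\calD_w^*)\le2$. Then $\nu_0(\calD^*_w)\le3$. Put $u=y^*(w)-x(w)$. The
event that $Z\in\calD_w^*$ and $\varphi(G)<(\epsilon/6)\nu_0(Z)$ has
probability at most $\epsilon/2$. Hence \eqref{eq:llr} is at least
$\ln(\epsilon/6)$ with probability at least $\epsilon/2$. Chebyshev's
inequality gives $\Lambda(u)\ge-\gamma/8$, so that
$\Psi(u)\le\theta/2+\gamma/8$. The content is therefore easy, and it is
admitted.

It follows that each good item rejected by the layer has $\nu(\calD_w^*)>2$ at
time $m$. These sets are disjoint and $|\nu|\le2n$. So the layer has admitted
at least as many items as it has rejected good ones. This is \eqref{eq:half}
for the rounds of level $\theta$, and thus at most $K$ items pass beyond that
level.

At the last level every content is easy, since
$\Psi(0)\le\ln(1+2M)\le3L/2$ by Jensen's inequality. An item admitted at level
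$\theta$ has energy at most $\theta'+\gamma\le(1+2\rho)\theta+3\gamma$. For a
real $\theta$ we use the level $\min\{\lceil\theta\rceil,\lceil3L\rceil\}$,
which adds at most $2\le\gamma$. This proves (b).
\end{proof}

\subsection{Other Channels}

Memorylessness was used for concentration, and to hide the name of the layer in
the content. Suppose instead that a short label can be attached to each item
and is observed without error. Then online enrollment can compete with offline
enrollment on any channel, including those that crop or delete symbols.

\begin{proposition}
Let $Q$ be any channel given by mass functions or densities, and let
$\eta\in(0,1)$ and $\epsilon_0\ge0$. Suppose that $M\ge2$ sets $A_w$ of allowed
inputs arrive one by one, and that some choice $y^*(w)\in A_w$ has maximal error
probability at most $\epsilon_0$. An online encoder that knows $M$ and
$\epsilon_0$ achieves maximal error probability $\epsilon_0+2\eta$ with
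$O(\eta^{-2}\log^2M)$ noiseless labels.
\end{proposition}

\begin{proof}
Use one layer per label, with $a=\log(2M)/\eta$. Admit item $w$ if some
$y\in A_w$ has $Q(\calD(y)\mid y)\ge1-\epsilon_0-\eta$. Lemma~\ref{lem:layer}
gives the error probability. If $w$ is rejected and $\calD^*_w$ is its offline
decoding set, then
\[
  a\,\nu(\calD_w^*)\ge Q\big(\calD_w^*\setminus\calD(y^*(w))\mid y^*(w)\big)>\eta .
\]
So a layer with $n$ words has rejected at most $2an/\eta$ items. Rounds of
$\lceil2a/\eta\rceil$ layers therefore satisfy \eqref{eq:half} with $K=0$, and
$\lfloor\log M\rfloor+1$ rounds suffice.
\end{proof}

For fixed $\eta$, a label has $2\log\log M+O(1)$ bits. This is optimal within a
factor of about two. Already for a noiseless channel and error probability
below $1/2$, the lower bound for online load balancing \cite{ANR} shows that
$\Omega(\log M)$ labels can be necessary.

\section{Conclusions}
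\label{sec:concl}

For discrete memoryless channels below capacity and for the Gaussian channel,
we determined the distortion that ACFP needs on each individual database, up to
$O(\log N/\sqrt N)$. The answer is a marriage condition on the capacities of
neighbourhoods, and it can be met online without a source model. For the
Gaussian channel at low rates it can be met efficiently, by repulsion from the
earlier items plus a random signal.

We do not know whether enrollment in $MN^{O(1)}$ operations per item can be
optimal at high rates or for discrete channels. Our decoders scan the stored
items, so the cost of fast search in arbitrary databases also remains open.

\end{document}
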